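# The Optimal Size of Compiling Circuits of Bounded Treewidth and Pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boolean circuits of small width can be compiled to tractable classes. Amarilli, Capelli, Monet, and Senellart showed that a circuit with $n$ variables and treewidth (resp., pathwidth) $k$ has an equivalent d-SDNNF (resp., uOBDD) of size $O(n\times f(k))$, where $f$ is singly exponential, however many gates the circuit has. We determine the best possible $f$ for circuits with negations and with $\land$- and $\lor$-gates of unbounded fan-in. For treewidth, it is $\Theta(4^k/k)$. For pathwidth, it is $3^k\times k^{\Theta(\log k)}$: the superpolynomial factor is necessary, although $O(3^k)$ decision nodes per variable always suffice. Both lower bounds hold against arbitrary DNNFs, for large $k$ and for $n$ at least a constant multiple of $k$. We also show that the worst-case OBDD width of circuits of pathwidth $k$ is $2^{\Theta(2^k)}$.

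## 1 Introduction

*Knowledge compilation* translates Boolean functions to representations on which tasks such as counting and enumeration are easy. Such a translation is efficient when the function is given by a circuit of small *treewidth* or *pathwidth*. The size of the result can then be made linear in the number $n$ of variables, even if the input has far more gates than variables.

The cost per variable has been reduced several times. Jha and Suciu [9] compiled circuits of pathwidth $k$ to OBDDs of width $2^{(k+2)2^{k+2}}$, and Bova and Szeider [4] obtained a doubly exponential bound for treewidth. Amarilli, Capelli, Monet, and Senellart [2] made both bounds singly exponential by targeting d-SDNNFs and unambiguous OBDDs (uOBDDs). Their representations have width $4^{k+1}$, and their size bound is $O(16^k n)$. When size is measured per gate and determinism is not required, Razgon and Petke [14] achieve $O(9^k)$. Compilation of bounded-treewidth circuits was recently extended to a canonical target [6].

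On the other side, the lower bounds of [2], sharpened for graphs by Korhonen [11], leave the constant in the exponent open. The authors of [2] ask whether unstructured targets allow a better upper bound, and whether the doubly exponential bound for OBDDs is tight. This paper determines how far these upper bounds can be improved.

Our first contribution settles the case of treewidth up to a constant factor.

**Result 1** (Theorems 3.1 and 5.1). *Every circuit with $n$ variables and treewidth at most $k$, where $k\ge2$, has an equivalent d-SDNNF of size $O(4^k n/k)$. For large $k$ and for $n$ at least a constant multiple of $k$, some such circuits require DNNFs of size $\Omega(4^k n/k)$.*

Hence, giving up both structuredness and determinism saves only a constant factor in the worst case.

Our second and main contribution concerns pathwidth. Dynamic programming needs three states per gate of a bag, which suggests a cost of $3^k$ per variable up to polynomial factors. This is false.

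**Result 2** (Theorems 3.1 and 6.1). *Every circuit with $n$ variables and pathwidth at most $k$, where $k\ge 2$, has an equivalent uOBDD of size $3^k k^{O(\log k)} n$. For large $k$ and for $n$ at least a constant multiple of $k$, some such circuits require DNNFs of size $3^k k^{\Omega(\log k)} n$.*

The extra factor comes from long parts of the decomposition in which no variable is read. A priori, such a part could relate the $3^k$ states at its two ends by any of $9^k$ pairs. We use acyclicity to cut it into $k^{O(\log k)}$ sparse pieces, which is the main step of both upper bounds. We then build a circuit in which $k^{\Omega(\log k)}$ positions of the decomposition each force a cost close to $3^k$.

Our last contribution answers the question on OBDDs.

**Result 3** (Theorem 7.1). *The worst-case OBDD width of circuits of pathwidth $k$ is $2^{\Theta(2^k)}$.*

Some doubly exponential growth can already be derived from Bryant's hidden weighted bit function [5]. Result 3 gives the order of the exponent, and removes a factor of $k$ from it in the bound of [9].

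The bases 3 and 4 are familiar from algorithms for dominating sets, where joins cost $4^k$ with the method of Alber and Niedermeier [1] and about $3^k$ when subtraction is available [15]. Our treatment of large joins follows the former. Lower bounds on subtraction-free dynamic programming in terms of width appear in [10, 11]. Our lower bounds use three known tools: rectangles for DNNFs [3], linear codes to handle arbitrary partitions [7, 12], and the sparse-set argument of Nechiporuk [13] in the form given by Gashkov and Sergeev [8].

All our results concern size, and we make no claim about compilation time. Our d-SDNNFs let $\lor$-gates feed other $\lor$-gates, so they are not *complete* in the sense of [2].

## 2 Preliminaries

**Circuits.** A *circuit* is a DAG of variable gates, $\lnot$-gates, and $\land$- and $\lor$-gates of arbitrary fan-in, with one output gate. Each variable is a single gate. The *size* of a circuit is its number of wires. A *model* is a satisfying valuation. Logarithms are in base 2.

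**Treewidth and pathwidth.** A *tree decomposition* of a circuit is a tree whose nodes $b$ carry *bags* $\beta(b)$ of gates. Both ends of each wire must share a bag, and the bags containing any given gate must be connected. The *width* is the largest bag size minus one. The *treewidth* of a circuit is the least width of a tree decomposition, and its *pathwidth* is the least width of one that is a path.

Without changing its width, we can make a rooted decomposition *nice*. Its leaves then have empty bags, and every other node introduces one gate, forgets one gate, or is a *join* of two children with the same bag as itself. Path decompositions need no joins.

Since the number of gates is not restricted, we will freely use the following fact.

**Observation 2.1.** *Any Boolean function of the gates of a bag can be computed by replacing the bag with a path of copies, each containing at most three additional gates.*

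Indeed, write the function in DNF, and keep its $\lor$-gate, one $\land$-gate, and one $\lnot$-gate at a time.

**Compilation classes.** Let $\mathrm{Vars}(g)$ be the set of variables with a directed path to $g$. A *DNNF* is a circuit in which negations apply only to variables, and each $\land$-gate has at most two inputs, with disjoint variable sets. It is *deterministic* if no valuation satisfies two inputs of an $\lor$-gate. It is *structured* if there is a binary tree on the variables such that the inputs of each binary $\land$-gate have their variables below the two respective children of some node. A *d-SDNNF* has both properties.

An *OBDD* is a decision diagram testing variables in a fixed order. Its *width* is the largest number of nodes testing one variable. A *uOBDD* may also have $\lor$-nodes, provided each valuation has at most one accepting path. The size of a diagram is its number of edges. A uOBDD translates to a d-SDNNF of linear size [2].

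## 3 Upper Bounds

In this section we show:

**Theorem 3.1.** *Let $C$ be a circuit with $n\ge1$ variables, and let $k\ge2$.*

1. *If $C$ has treewidth at most $k$, it has an equivalent d-SDNNF of size $O(4^k n/k)$.*
2. *If $C$ has pathwidth at most $k$, it has an equivalent uOBDD of size $3^k k^{O(\log k)} n$, with at most $3^{k+2}$ nodes testing each variable.*

We first define tables, adapting the strong values and justified gates of [2]. We then explain how to cross the parts of the decomposition that read no variable, and finally assemble the circuit.

### 3.1 Tables

We may assume that the output gate is not a variable. Add it to all bags, and make the decomposition nice with only this gate in the root bag. Bags now have size at most $w=k+2$.

For a node $b$, let $F(b)$ be the set of gates that occur below $b$ but not in $\beta(b)$, and let $X(b)$ be the set of variables in $F(b)$. All neighbors of gates of $F(b)$ lie in $F(b)\cup\beta(b)$.

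An input *triggers* an $\lor$-gate if it has value 1, and it triggers an $\land$-gate or a $\lnot$-gate if it has value 0. The *strong* value is 1 for $\lor$ and $\lnot$, and 0 for $\land$. The other value is *weak*. Thus a non-variable gate evaluates to its strong value iff some input triggers it.

For a valuation $\nu$ of $\beta(b)$, let $\mathrm{Str}(\nu)$ be the set of non-variable gates to which $\nu$ gives their strong value. A *state* is a pair $(\nu,J)$ with $J\subseteq\mathrm{Str}(\nu)$. There are at most $3^w$ states.

Given $\nu$ and a valuation $\chi$ of $X(b)$, evaluate the remaining gates of $F(b)$ in topological order. This gives the unique labeling $\lambda_b(\chi,\nu)$ of $F(b)\cup\beta(b)$ that extends $\chi$ and $\nu$ and respects the gates of $F(b)$. Let $\mathrm{Just}_b(\chi,\nu)$ be the set of gates of $\beta(b)$ triggered in this labeling by a gate of $F(b)$.

**Definition 3.2.** A *table* for $b$ consists of a gate $D_b[\nu,J]$ over $X(b)$ for each state, such that:

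- **(T1)** If $\chi$ satisfies $D_b[\nu,J]$, then $\mathrm{Just}_b(\chi,\nu)=J$.
- **(T2)** If $\chi$ and $\nu$ are restrictions of one evaluation of $C$, then $\chi$ satisfies $D_b[\nu,\mathrm{Just}_b(\chi,\nu)]$.

At a leaf, the constant 1 is a table. At the root, let $\nu$ map the output to 1. Then $D_b[\nu,\mathrm{Str}(\nu)]$ is equivalent to $C$. Indeed, if it is satisfied, then by (T1) the labeling also respects the output gate, so it is the evaluation of $C$. The converse is (T2).

We will also need to leave the status of some gates unspecified. For disjoint $J,Z\subseteq\mathrm{Str}(\nu)$, put
$$D_b[\nu,J,Z]=\bigvee_{Z'\subseteq Z}D_b[\nu,J\cup Z'].$$
Fix an order on the gates. If $g$ is the last gate of $Z$, we compute this function as
$$D_b[\nu,J,Z\setminus\{g\}]\ \lor\ D_b[\nu,J\cup\{g\},Z\setminus\{g\}]. \tag{1}$$
This disjunction is deterministic by (T1). Computing all these functions takes $O(4^w)$ wires.

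### 3.2 Cutting a Stretch

A *stretch* $I$ is an upward path in the decomposition, from a node $b$ to a node $b'$, such that $X(b)=X(b')$. Its *persistent* gates are those of $P(I)=\beta(b)\cap\beta(b')$. We put $h(I)=w-|P(I)|$.

**Definition 3.3.** A stretch $I$ is *thin* if there is a set $S$ of at most $\frac32h(I)$ gates such that every directed path from a variable to a bag of $I$ meets $P(I)\cup S$.

A stretch with $h(I)=0$ is thin. So is a stretch with one edge, because its bags differ by at most one gate.

**Lemma 3.4.** *Every stretch is a concatenation of $w^{O(\log w)}$ thin stretches.*

Intuitively, information crosses a stretch in both directions. If there is much more of it than fits in a bag, the two flows must share gates. Acyclicity limits how often the shared gates can change.

*Proof.* Let $I=b_0,\dots,b_m$, let $P=P(I)$, and let $h=h(I)\ge1$. Delete $P$ from $C$, and put $\beta_t=\beta(b_t)\setminus P$, so that $|\beta_t|\le h$. Let $X=X(b_0)$, and let $Y$ be the other remaining variables. Since bags are separators, for $t\le t'$ we have:

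(∗) every path from $X$ to $\beta_{t'}$ meets $\beta_t$, and every path from $Y$ to $\beta_t$ meets $\beta_{t'}$.

Identify the gates with their numbers in a topological order. For $1\le i\le h$, let $u_i(t)$ be the least $\theta$ such that there are $i$ vertex-disjoint directed paths from $X$ to $\{g\in\beta_t: g\le\theta\}$. Put $u_i(t)=\infty$ if there is no such $\theta$. Define $v_j(t)$ in the same way from $Y$.

Adding one target increases the number of disjoint paths by at most one. Hence the finite $u_i(t)$ are distinct gates of $\beta_t$, and so are the finite $v_j(t)$. Truncating paths using (∗) shows that $u_i$ is nondecreasing in $t$, while $v_j$ is nonincreasing.

The *type* of $t$ records which of these numbers are finite, and whether each $u_i(t)$ is less than, equal to, or greater than each $v_j(t)$. By monotonicity, the type changes at most $2h+2h^2$ times. Thus $I$ consists of $O(h^2)$ stretches of constant type, separated by single edges.

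Let $I'$ be one of these stretches. Suppose that $p$ of the $u_i$ and $q$ of the $v_j$ are finite on $I'$, and let $s=|P(I')\setminus P|$. If $u_i=v_j<\infty$ on $I'$, this common value is both nondecreasing and nonincreasing, so it is a persistent gate of $I'$. Therefore $p+q\le h+s$.

By Menger's theorem, some $p$ gates meet all directed paths from $X$ to the first bag of $I'$, and some $q$ gates meet all directed paths from $Y$ to its last bag. By (∗), these gates together with $P$ meet all directed paths of $C$ from variables to bags of $I'$.

If $s\le h/5$, then $p+q\le\frac32(h-s)=\frac32h(I')$, so $I'$ is thin. Otherwise $h(I')<4h/5$, and we recurse on $I'$. The recursion has depth $O(\log w)$ and branching $O(w^2)$. ∎

### 3.3 Compiling a Thin Stretch

**Lemma 3.5.** *Let $I$ be a thin stretch from $b$ to $b'$. A table for $b'$ can be obtained from a table for $b$ using deterministic $\lor$-gates and $O(w3^w)$ wires.*

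*Proof.* Let $P=P(I)$, let $S$ witness thinness, and put $G=(F(b')\cup\beta(b'))\setminus F(b)$. A *run* is the restriction to $G$ of an evaluation of $C$. No variable is forgotten in a subtree hanging off the stretch, so every directed path from a variable to $G$ meets a bag of $I$. Hence a run is determined by the values of the gates of $P\cup S$.

Consider a run $\rho$, with restrictions $\nu$ to $\beta(b)$ and $\nu'$ to $\beta(b')$, and a set $J_0\subseteq\mathrm{Str}(\nu)\cap P$. Define:

- $Z$ as the gates of $\mathrm{Str}(\nu)\setminus P$ triggered under $\rho$ by a gate of $G$;
- $J=J_0\cup(\mathrm{Str}(\nu)\setminus(P\cup Z))$;
- $J'$ as $J_0$ together with the gates of $\beta(b')$ triggered under $\rho$ by a gate of $G\setminus\beta(b')$.

Make $D_b[\nu,J,Z]$ an input of the $\lor$-gate $D_{b'}[\nu',J']$.

*Size.* There are at most $3^{|P|}2^{|S|}\le3^w$ pairs $(\rho,J_0)$, since $2^{3/2}<3$. Every triple needed to compute their inputs by (1) has a threshold in the gate order with the following property. The strong gates outside $P$ that precede the threshold lie in $J\cup Z$, and no other gate lies in $Z$. For a fixed threshold, each gate has at most three possibilities. Thus at most $(w+1)3^w$ triples are needed.

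*Property (T1).* Suppose that $\chi$ satisfies $D_b[\nu,J,Z]$. Then
$$J\subseteq\mathrm{Just}_b(\chi,\nu)\subseteq J\cup Z.$$
Combine $\lambda_b(\chi,\nu)$ with $\rho$; they agree on their common domain $\beta(b)$. No weak gate of $G$ is triggered from $G$, because $\rho$ is a run, and none is triggered from $F(b)$, by the second inclusion. Every strong gate of $G\setminus\beta(b')$ is either triggered from $G$, or belongs to $J$ and is triggered from $F(b)$. The combined labeling is therefore $\lambda_{b'}(\chi,\nu')$, and $\mathrm{Just}_{b'}(\chi,\nu')=J'$.

*Determinism.* In this situation, $\chi$ and $\nu'$ determine $\rho$, and then also $J_0=\mathrm{Just}_b(\chi,\nu)\cap P$. So at most one input is satisfied.

*Property (T2).* Given an evaluation of $C$, take its run and $J_0=\mathrm{Just}_b(\chi,\nu)\cap P$. A strong gate of $\beta(b)\setminus P$ that is not triggered from $G$ must be triggered from $F(b)$. Hence the two inclusions above hold, and (T2) for $b$ shows that the corresponding input is satisfied. ∎

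### 3.4 Proof of Theorem 3.1

Call a node *essential* if it forgets a variable, or if it is a join whose children $l,r$ have $X(l)\ne\emptyset\ne X(r)$. There are fewer than $2n$ essential nodes. They are linked to each other, to the root, and to leaves by $O(n)$ stretches. By Lemmas 3.4 and 3.5, each stretch costs $3^ww^{O(\log w)}$ wires. It remains to handle essential nodes.

**Forgetting a variable $x$.** A state $(\nu,J)$ of the child determines a pair $(\nu',J')$, by dropping $x$ and adding to $J$ the bag gates that $x$ triggers. We discard this pair if it is not a state. Put
$$D_b[\nu',J']=(\lnot x\land E_0)\lor(x\land E_1),$$
where $E_c$ is the disjunction of the child's entries that lead to $(\nu',J')$ and have $\nu(x)=c$. This takes $O(3^w)$ wires.

**Small joins.** At a join, $\mathrm{Just}_b$ is the union of $\mathrm{Just}_l$ and $\mathrm{Just}_r$. If one child, say $l$, has $|X(l)|<w/4$, put
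$$D_b[\nu,J]=\bigvee_{J_l\cup J_r=J}D_l[\nu,J_l]\land D_r[\nu,J_r],$$
omitting the unsatisfiable entries of $l$. By (T1), at most $2^{w/4}$ sets $J_l$ remain for each $\nu$. This takes $O(2^{w/4}3^w)$ wires.

**Large joins.** Otherwise, put
$$D_b[\nu,J]=\bigvee_{Z\subseteq J}D_l[\nu,Z]\land D_r[\nu,J\setminus Z,Z].$$
This takes $O(4^w)$ wires. There are at most $4n/w$ large joins, because the minimal nodes with $|X(b)|\ge w/4$ have disjoint variable sets.

In all three cases, (T1) and (T2) are inherited from the children, and (T1) gives determinism. After constants are propagated, the tree of essential nodes structures all $\land$-gates. Since $3\times2^{1/4}<4$, the total size is $O(4^wn/w)$.

For a path decomposition there are no joins. The circuit then consists of deterministic $\lor$-gates and of at most $3^w$ decisions on each variable, in a fixed order. It is thus a uOBDD of size $3^ww^{O(\log w)}n$. ∎

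## 4 Lower Bounds: Rectangles and Codes

We now collect the tools shared by our two DNNF lower bounds.

**Rectangles.** Given a partition of the variables, a *rectangle of $f$* is a set of models of $f$ that is a product of sets of valuations of the parts. Parts may be empty. We call $f$ *isolated* if no two of its models differ in exactly one variable.

Let $D$ be a DNNF for a nonconstant function. We may assume that it has no constants and that each $\land$-gate has two inputs. A *trace* is obtained by descending from the output to literals, keeping both inputs of each $\land$-gate and one input of each $\lor$-gate. The models of $D$ are the valuations satisfying all literals of some trace.

For a wire $e$, let $R_e$ be the set of valuations satisfying a trace through $e$. For a gate $g$, let $\mathrm{In}(g)$ be the set of valuations of $\mathrm{Vars}(g)$ satisfying $g$. Let $\mathrm{Out}(g)$ be the set of valuations of the other variables that satisfy, in some trace through $g$, all literals not below $g$. The following is essentially from [3].

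**Lemma 4.1.** *Let $D$ compute an isolated function $f$, and let $e$ be a wire of a trace leading from $g'$ to an $\land$- or $\lor$-gate $g$. Then $\mathrm{In}(g)\times\mathrm{Out}(g)$ is a rectangle of $f$. Moreover:*

- *if $g=g'\land g''$, then $R_e=\mathrm{In}(g')\times\mathrm{In}(g'')\times\mathrm{Out}(g)$;*
- *if $g$ is an $\lor$-gate, then $\mathrm{Vars}(g')=\mathrm{Vars}(g)$ and $R_e=\mathrm{In}(g')\times\mathrm{Out}(g)$.*

*Proof.* By decomposability, the literals of a trace that are not below a gate avoid the variables of that gate. We can therefore replace the part below the gate by any other descent from it, which gives the products. A trace omitting a variable would yield two models differing only in that variable. So every trace mentions all variables, which gives $\mathrm{Vars}(g')=\mathrm{Vars}(g)$ in the second case. ∎

**Copies.** Let $f^q$ be the conjunction of $q$ copies of $f$ on disjoint variables. It is isolated if $f$ is, and forming it increases treewidth or pathwidth by at most one. The projection of a rectangle of $f^q$ to one copy is a rectangle of $f$.

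**Lemma 4.2.** *Let $D$ compute $f^q$, let $\mu$ be a distribution on the models of $f$, and let $\varepsilon\le1/2$. Suppose that, for each trace and each copy, the trace has a wire $e$ such that the projection of $R_e$ to this copy has measure at most $\varepsilon$. Then $|D|\ge q/\varepsilon$.*

*Proof.* Let $s(e)$ be the number of copies on which the projection of $R_e$ has measure at most $\varepsilon$. Under the product distribution, $R_e$ has measure at most $\varepsilon^{s(e)}$. For every model, the sum of $s(e)$ over the sets $R_e$ containing it is at least $q$. Taking expectations gives $q\le\sum_e s(e)\varepsilon^{s(e)}\le\varepsilon|D|$. ∎

**Codes.** We use linear codes to tie variables together.

**Lemma 4.3.** *For every $m\ge 1$, there is a list of $M=200m$ linear forms on $\mathbb F_2^m$ that spans the dual space, and in which any $M/3$ or more forms span a subspace of codimension at most one.*

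*Proof.* Choose the forms independently at random. Each vanishes on a given two-dimensional subspace with probability $1/4$. By Hoeffding's inequality, the probability that $M/3$ of them vanish on a common two-dimensional subspace is at most $4^me^{-M/72}<1/2$. They fail to span with probability at most $2^{m-M}$. ∎

To *anchor* a vector of $m$ variables is to add $M$ *code variables* and require them to equal these forms. If the vector lies in one bag, this increases the width by $O(1)$, by Observation 2.1.

## 5 Lower Bound for Treewidth

**Theorem 5.1.** *There is a constant $c_0$ such that, for all $k\ge c_0$ and $n\ge c_0k$, some circuit with at most $n$ variables and treewidth at most $k$ requires DNNFs of size $\Omega(4^kn/k)$.*

The idea is to force every trace to perform a large join.

**Construction.** For $i\in\{1,2,3\}$ and $1\le t\le m$, take variables $h_{i,t}$ and $x_{i,t}$, and gates $g_t=x_{1,t}\lor x_{2,t}\lor x_{3,t}$. Anchor each of the three vectors $h_i=(h_{i,1},\dots,h_{i,m})$.

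For each pair $(i,t)$, add two *columns*. A column consists of a fresh *mask* variable $r$ and three fresh variables required to equal
$$h_{i,t}\oplus r,\qquad x_{i,t}\oplus r,\qquad g_t\oplus r.$$
Let $f$ be the conjunction of all requirements. It is isolated and has $O(m)$ variables. A model is specified by an arbitrary choice of $h$, $x$, and the masks.

To decompose the circuit, attach three paths to the bag $\{g_1,\dots,g_m\}$. The $t$-th bag of path $i$ contains $h_{i,1},\dots,h_{i,t}$, the gates $g_t,\dots,g_m$, the variable $x_{i,t}$, and the columns of $(i,t)$. Anchor $h_i$ at the end of this path, and put the output gate in all bags. By Observation 2.1, the treewidth is $m+O(1)$.

Let $\mu$ choose $h$ and the masks uniformly, and each triple $(x_{1,t},x_{2,t},x_{3,t})$ uniformly from $\{000,100,010,001\}$, all independently. A set of variables *owns* $i$ if it contains more than half of the code variables of $h_i$.

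**Lemma 5.2.** *Let $R$ be a rectangle of $f$ for a partition into three parts, none of which owns two indices. Then $\mu(R)\le64\times4^{-m}$.*

*Proof.* We repeatedly use the following fact. If a quantity is determined, in every model, both by the values on one part and by the values outside it, then it is constant on $R$. To see this, combine one element of $R$ on that part with another outside it.

Call a column *split* if no part contains it. Call $t$ *broken* if both columns of some $(i,t)$ are split. For unbroken $t$, choose for each $i$ a part $\pi(i,t)$ containing a column of $(i,t)$. This part determines $h_{i,t}$, $x_{i,t}$, and $g_t$. We say that $(i,t)$ is *cut* if $\pi(i,t)$ does not own $i$.

*The masks.* Two elements of $R$ with the same $h$ and $x$ agree on every split column. Otherwise they would differ on all four of its variables, and combining them would violate the column's requirements. So, given $h$ and $x$, each broken $t$ contributes a factor of at most $1/4$.

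*The vectors $h_i$.* Let $c_i$ be the number of cut pairs $(i,t)$. We claim that at least $c_i-2$ independent linear forms in $h_i$ are constant on $R$.

If a part owns $i$, it determines a space of forms of codimension at most one. Its complement determines the $c_i$ cut coordinates, so at least $c_i-1$ independent forms are determined on both sides. If no part owns $i$, some part contains between a third and a half of the code variables. Then at least $m-2$ independent forms are determined on both sides. This proves the claim, so $h_i$ contributes a factor of at most $4\times2^{-c_i}$.

*The triples.* Let $t$ be unbroken, and let $c(t)$ be the number of cut pairs $(i,t)$. Suppose that $c(t)\le1$. The uncut pairs have distinct parts, so $g_t$ is constant on $R$. If it is 0, the triple is $000$.

If it is 1, there is a part $Q$ such that every element of $R$ sets some $x_{i,t}$ with $\pi(i,t)=Q$ to 1. Otherwise we could combine one counterexample for each part and obtain an element of $R$ with $g_t=0$. At most $1+c(t)$ indices $i$ have $\pi(i,t)=Q$. In either case, the triple contributes a factor of at most $(1+c(t))/4$.

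Now distribute the factors $2^{-c_i}$ among the cut pairs. An unbroken $t$ with $c(t)\le1$ receives $2^{-c(t)}(1+c(t))/4=1/4$, and one with $c(t)\ge2$ receives at most $1/4$. The remaining factor is $4^3$. ∎

*Proof of Theorem 5.1.* Take $m=k-O(1)$ and $q=\Theta(n/k)$ such that $f^q$ meets the bounds on treewidth and variables. Fix a trace of a DNNF for $f^q$, and a copy.

Descend the trace from the output for as long as possible through gates whose variables own two indices of this copy. The descent cannot reach a literal, and it cannot stop at an $\lor$-gate by Lemma 4.1. It thus stops at an $\land$-gate $g$, neither of whose inputs owns two indices. The complement of $\mathrm{Vars}(g)$ owns at most one index.

Lemmas 4.1 and 5.2 therefore apply to a wire entering $g$. Lemma 4.2 gives size at least $q4^m/64$. ∎

## 6 Lower Bound for Pathwidth

We now show that the loss in Lemma 3.4 reflects a real cost.

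**Theorem 6.1.** *There is a constant $c_0$ such that, for all $k\ge c_0$ and $n\ge c_0k$, some circuit with at most $n$ variables and pathwidth at most $k$ requires DNNFs of size $3^kk^{\Omega(\log k)}n$.*

A bag of $K$ $\lor$-gates can receive a set $A\subseteq[K]$ from one side and a set $B$ from the other, and we can then evaluate any function $F(A\cup B)$. For a suitable random $F$, this forces a cost close to $3^K$, the number of disjoint pairs.

We want to use many functions $F_\tau$, selected by a *mode* $\tau$. Storing the mode in the bag would lose more than it gains: each additional gate doubles the number of modes, but triples $3^k$. Instead, the mode will select the *position* in the decomposition where $A$ and $B$ meet.

**Proposition 6.2.** *For all large $k$, there are:*

- *an integer $K\le k$ with $K=k-O((\log k)^{3/2})$;*
- *a set $\mathcal T$ of $k^{\Omega(\log k)}$ modes;*
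- *a family $\mathcal B$ of subsets of $[K]$ that has probability at least $1/2$ when elements are chosen independently with probability $1/3$;*
- *an injective encoding $z(\tau,B)$ of $\mathcal T\times\mathcal B$ by words of a fixed length at most $K$;*

*with the following property. For any Boolean functions $(F_\tau)_{\tau\in\mathcal T}$ on subsets of $[K]$, there is a circuit on variable vectors $z$ and $a$ that outputs $F_\tau(A\cup B)$ whenever $z=z(\tau,B)$ and $a$ is the characteristic vector of $A$. It has a path decomposition of width at most $k-10$ whose first bag contains $z$ and whose last bag contains $a$.*

We prove this proposition in Sections 6.1 and 6.2, and deduce the theorem in Section 6.3.

### 6.1 Encoding the Input

To avoid cycles, our circuit will have to shift its data each time it renews the gates of a bag. We make room for these shifts by compressing $B$, in a way that can be decoded with very little lookahead.

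**Lemma 6.3.** *Let $L$ be a large multiple of 100. There is a set of* good *words in $\{0,1\}^L$ that has probability $1-2^{-\Omega(L)}$ when bits are independently 1 with probability $1/3$. Good words have encodings of length $24L/25$ such that bit $r$ of a word can be decoded from at most the first $r+\lceil\log L\rceil+1$ bits of its encoding.*

*Proof.* Split the word into pairs, and consider the prefix code
$$00\mapsto0,\qquad01\mapsto10,\qquad10\mapsto110,\qquad11\mapsto111.$$
Let $E_j$ be the length of the code of the first $j$ pairs, minus $2j$. Its increments are independent, lie in $[-1,1]$, and have mean $-1/9$. Call the word good if $E_{L/2}\le-L/20$. Hoeffding's inequality gives the probability bound.

Choose $j^*\in\{0,\dots,L/2\}$ maximizing $E_j$. Write $j^*$ on $\lceil\log L\rceil$ bits, then the first $j^*$ pairs unchanged, then the other pairs using the prefix code.

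For $j\ge j^*$, the first $j$ pairs occupy $2j+E_j-E_{j^*}\le2j$ bits. This gives the decoding property. As $E_{j^*}\ge0$, the total length is at most $\lceil\log L\rceil+19L/20\le24L/25$, and we pad with zeros. ∎

**Parameters.** Choose $L=\Theta(\log k)$ such that a random word fails to be good with probability at most $1/k$. Put
$$H=\left\lfloor\frac{k-(\log k)^{3/2}}{2L}\right\rfloor,\qquad K=2HL,\qquad c=\lceil\log L\rceil+3.$$
Choose $\ell=\Theta(\log k)$ integers $T_1,\dots,T_\ell\ge\sqrt H$ with sum $H$ and with $T_{i+1}\le T_i/100$. For instance, take $\ell=\lfloor\frac12\log_{200}H\rfloor$ and $T_i=\lfloor H/200^{i-1}\rfloor$ for $i\ge2$.

Divide $[K]$ into $\ell$ consecutive *levels*, where level $i$ consists of $2T_i$ consecutive *blocks* of length $L$. Let $\mathcal B$ contain the sets whose characteristic vector is good on every block. As there are at most $k/2$ blocks, $\mathcal B$ has probability at least $1/2$.

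Let $\mathcal T=[T_1]\times\dots\times[T_\ell]$. Then $|\mathcal T|\ge H^{\ell/2}=k^{\Omega(\log k)}$.

**Streams.** Given $\tau\in\mathcal T$ and $B\in\mathcal B$, we define a *stream* for each level, starting with the last. The stream of level $i$ consists of $2T_i$ *records* of length $L-1$. Record $t$ contains, in order:

- a *stop bit*, equal to 1 iff $t=\tau_i$;
- the encoding of $B$ on block $t$ of level $i$;
- a *payload* of $L/25-2\ge L/50$ bits.

For $i<\ell$, the payloads of the last $T_i$ records contain the stream of level $i+1$. It fits because $T_iL/50\ge2T_{i+1}L$. Unused bits are zero.

Let $z(\tau,B)$ be the stream of level 1. It has length at most $K$ and determines $(\tau,B)$.

### 6.2 The Circuit

We describe the circuit as a program whose loops and calls are all unrolled.

**Registers.** An assignment to an *auxiliary* register creates a gate in the usual way. There is also a *main* register $R$ for each element of $[K]$, with a corresponding variable $a_R$. Each write to a main register has a *guard* and a *value*, both computed by gates.

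Suppose that $R$ is written $p$ times, with guards $\gamma_1,\dots,\gamma_p$ and values $v_1,\dots,v_p$. These writes create $\lor$-gates $R^1,\dots,R^p$, the *versions* of $R$, defined by
$$R^j=(\gamma_j\land v_j)\lor(\lnot\gamma_{j+1}\land R^{j+1})\quad(j<p),\qquad R^p=(\gamma_p\land v_p)\lor a_R.$$
Reading $R$ means reading its most recently created version. Note that $a_R$ travels against the direction of the program. We will use two immediate consequences:

- **(V1)** If $\gamma_j=\gamma_{j+1}=1$, then $R^j=v_j$.
- **(V2)** If $\gamma_j=1$ and all later guards of $R$ are 0, then $R^j=v_j\lor a_R$.

Level $i$ has two auxiliary bits $e_i,s_i$ and two auxiliary buffers $U_i,U'_i$ of $c$ bits each.

**Tapes.** A call to level $i$ has rounds $t=1,\dots,T_i$. The *tape* of round $t$ consists of $U_i$ followed by the main registers of blocks $t,\dots,2T_i$ of this level. It is meant to hold records $t,\dots,2T_i$, starting in its first cell. To *load* the level is to write its stream, padded with zeros, on the tape of round 1.

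Register $r$ of block $t+j$ is cell $c+jL+r$ of the tape. When the tape has its intended contents, we have two properties.

- *Decoding.* The bit of $B$ corresponding to this register is a function of earlier cells. Indeed, record $t+j$ starts after cell $j(L-1)$, so by Lemma 6.3 the first $j(L-1)+r+c-1$ cells suffice.
- *Shifting.* The next tape is obtained by copying cells $L,\dots,L+c-1$ to the buffer, and giving each register after block $t$ the contents of the preceding cell. This is because one record has length $L-1$ and one block has length $L$.

**The program.** Set $e_1:=1$, load level 1 from $z$ with guard 1, and call level 1. Round $t$ of a call to level $i$ does the following.

1. Copy the first tape cell to $s_i$, and cells $L,\dots,L+c-1$ to $U'_i$.
2. If $i<\ell$, set $e_{i+1}:=e_i\land s_i$. With guard $e_{i+1}$, load level $i+1$ from the payload cells of the last $T_i$ records.
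3. With guard $e_i$, write the main registers of the tape, from last to first. The value is the decoded bit of $B$ if $s_i=1$ or if the register is in block $t$. Otherwise it is the preceding cell.
4. If $i<\ell$, call level $i+1$. If $i=\ell$, perform a *lookup*: feed
$$e_\ell\land s_\ell\land F_{(t_1,\dots,t_\ell)}(\text{all main registers})$$
to the output $\lor$-gate. Here $t_1,\dots,t_\ell$ are the current round numbers, which are constants of the unrolled program.
5. Set $U_i:=U'_i$ and $e_i:=e_i\land\lnot s_i$.

Decoding functions are extended arbitrarily to malformed tapes. All functions are computed using Observation 2.1.

*Proof of Proposition 6.2.* We check acyclicity, width, and correctness in turn.

*Acyclicity.* At the start of round $t$, the registers $e_i$ and $U_i$ have been computed, through auxiliary gates, only from $z$, from main registers of earlier levels, and from blocks before $t$ of level $i$. This holds after loading. It is preserved because step 1 reads only the buffer and block $t$.

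Hence the guard and value of any write to $R$ are computed from $z$ and from main registers preceding $R$ in $[K]$. Every dependency between versions thus goes either to a larger register, or to an earlier version of the same register. No cycle can therefore contain a version. The other gates form no cycle among themselves, since they are created in program order.

*Width.* Start with a bag containing $z$, and drop each of its variables once it has been loaded. Then follow the program, keeping the output gate and the current gate of each register. During a write we keep both the old and the new version. At the end, replace each last version by its variable $a_R$, one at a time. The width is
$$K+O(\ell c)=K+O(\log k\log\log k)\le k-10.$$

*Correctness.* Let $z=z(\tau,B)$. A call to level $i$ is *active* if it starts with $e_i=1$. In an inactive call, all guards and lookups are 0, including those of nested calls.

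Consider an active call that was loaded with the correct stream. We show by induction on $t\le\tau_i$ that round $t$ starts with $e_i=1$ and with the intended tape.

First, $e_i=1$ because the earlier stop bits were 0. Next, each main register of the tape was last written with guard 1 and with its intended value, by loading or by shifting. Its next write, in step 3 of this round, also has guard 1. So (V1) shows that it holds this value. The buffer is correct by loading or by steps 1 and 5. Finally, step 3 proceeds from last to first, so it reads only these old versions. This completes the induction.

It follows that $s_i=1$ in round $\tau_i$, and that $e_i=0$ in later rounds. For $i<\ell$, exactly one nested call is therefore active, namely that of round $\tau_i$, and it is correctly loaded. By induction on levels, exactly one lookup has $e_\ell\land s_\ell=1$, and it uses $F_\tau$.

Consider a register $R$ in block $t$ of level $i$. Its last write with guard 1 occurs in round $\min(t,\tau_i)$ of the active call, and has the corresponding bit of $B$ as its value. This version is still current at the selected lookup. By (V2), the main registers there hold $A\cup B$, so the output is $F_\tau(A\cup B)$. ∎

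### 6.3 Proof of Theorem 6.1

**Choosing the functions.** In a uniformly random pair $(A,B)$ of disjoint subsets of $[K]$, each element belongs to $B$ independently with probability $1/3$. So there are sizes $\alpha,\alpha'$ for which at least $3^K/(2(K+1)^2)$ disjoint pairs have $|A|=\alpha$, $|B|=\alpha'$, and $B\in\mathcal B$.

Call a set $A$ of size $\alpha$ a *left vertex*. Call a pair $(\tau,B)\in\mathcal T\times\mathcal B$ with $|B|=\alpha'$ a *right vertex*. Let $F_\tau(W)$ be an independent uniform bit when $|W|=\alpha+\alpha'$, and 0 otherwise. Join $A$ to $(\tau,B)$ if $F_\tau(A\cup B)=1$; this requires $A\cap B=\emptyset$.

In expectation, half of the disjoint pairs of vertices are edges. So with probability at least $1/3$, at least a quarter are, and the number $N$ of edges satisfies
$$N\ge\frac{|\mathcal T|\,3^K}{8(K+1)^2}.\tag{2}$$

Now fix $r=3K$ vertices on each side. They can form a complete bipartite subgraph only if the union of their sets $A$ is disjoint from the union of their sets $B$. In that case the $r^2$ arguments $(\tau,A\cup B)$ are distinct, so all edges are present with probability $2^{-r^2}$.

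There are at most $2^{2Kr}$ choices of vertices, and $2^{2Kr-r^2}<1/3$. We can thus fix the functions $F_\tau$ so that (2) holds and the graph has no complete bipartite subgraph with $r$ vertices on each side.

**The hard function.** Take the circuit of Proposition 6.2, and anchor $a$ and $z$ in its end bags. In those bags, also check that $a$ and $z$ represent a left and a right vertex. Let $f$ be the conjunction of these requirements with the output of the circuit.

The function $f$ has $O(k)$ variables and a circuit of pathwidth less than $k$. It is isolated, and its models correspond to the $N$ edges.

**Lemma 6.4.** *Every rectangle $S_X\times S_Y$ of $f$, for any partition $(X,Y)$, has a side with fewer than $2r$ elements.*

*Proof.* Assume that both sides are nonempty. Let $V_a$ consist of $a$ and its code variables, and define $V_z$ likewise.

Suppose that $X$ contains at least half of the code variables of $a$. By Lemma 4.3, a fixed element of $S_X$ leaves at most two possibilities for $a$. So the elements of $S_Y$ have at most two distinct restrictions to $V_a$. The same holds with $z$ in place of $a$, or with $X$ and $Y$ exchanged.

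If one part contains at least half of both codes, the opposite side therefore has at most four elements. Otherwise, we may assume that $X$ contains at least half of the code of $a$, and $Y$ at least half of the code of $z$. Keep at least half of $S_Y$ so that its restriction to $V_a$ is constant, and at least half of $S_X$ so that its restriction to $V_z$ is constant.

The remaining elements of $S_X$ now determine distinct left vertices, and those of $S_Y$ determine distinct right vertices. All pairs of them are edges. So one of the two remaining sets has fewer than $r$ elements. ∎

To conclude, take $q=\Theta(n/k)$ such that $f^q$ has at most $n$ variables. Its pathwidth is at most $k$. Fix a trace of a DNNF for $f^q$ and a copy, and measure the size of every set after projection to this copy.

At the output, $\mathrm{In}$ has size $N\ge2r$. At a literal, it has size 1. The trace thus contains a gate $g$ where $\mathrm{In}(g)$ has size at least $2r$, while $\mathrm{In}(g')$ has size less than $2r$ for each input $g'$ of $g$ in the trace. By Lemma 6.4, $\mathrm{Out}(g)$ has size less than $2r$. By Lemma 4.1, $R_e$ then has size less than $(2r)^3$ for a wire $e$ of the trace entering $g$.

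Apply Lemma 4.2 with the uniform distribution on the models of $f$. By (2), the DNNF has size at least
$$\frac{qN}{(2r)^3}\ \ge\ n\times3^{\,k-O((\log k)^{3/2})}\times k^{\Omega(\log k)}\ =\ 3^kk^{\Omega(\log k)}n.\qquad∎$$

## 7 Bounds for OBDDs

We finally consider diagrams without $\lor$-nodes.

**Theorem 7.1.** *Every circuit of pathwidth at most $k$ has an equivalent OBDD of width at most $2^{2^{k+2}}$. For all large $k$, some circuit of pathwidth at most $k$ requires OBDDs of width $2^{\Omega(2^k)}$ under every variable order.*

*Proof.* For the upper bound, use the notation of Section 3.1 and order the variables as they are forgotten. Fix a node $b$ and a valuation $\chi$ of $X(b)$, and sort $\beta(b)$ topologically. Whether its $i$-th gate belongs to $\mathrm{Just}_b(\chi,\nu)$ depends only on the first $i-1$ values of $\nu$. Hence the map $\mathrm{Just}_b(\chi,\cdot)$ is described by fewer than $2^w$ bits.

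By induction in topological order, this map and the remaining variables determine all gates outside $F(b)$, including the output. So each prefix of the order has at most $2^{2^w}$ subfunctions, which gives the OBDD.

For the lower bound, take a matrix of variables $x_{i,j}$ with rows $i\in[m]$ and columns $j\in\{0,1\}^m$. The vector $p$ of row parities names a column. Let $f$ be the parity of that column.

To compute $f$, keep the $m$ gates of $p$ in every bag and scan the matrix row by row. Maintain the parity of the current row, which feeds the corresponding gate of $p$ at the end of the row. Also maintain the parity of the bits $x_{i,j}\land[p=j]$. This circuit is acyclic and has pathwidth $m+O(1)$.

Given a variable order, take the longest prefix that misses some column $j_0$ entirely. Choose one variable of the prefix in each other column, and set the rest of the prefix to 0. Among the $2^{2^m-1}$ resulting valuations, at least $2^{2^m-1-m}$ have the same row parities.

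Any two of these differ in some column $j$. Extend both by zeros outside column $j_0$, and set column $j_0$ so that $p=j$. The extension is the same for both, and $f$ takes different values on them. The OBDD therefore has at least $2^{2^m-1-m}$ nodes. As there are only $m2^m$ variables, its width is $2^{\Omega(2^m)}$. ∎

## 8 Conclusion

We have shown that the worst-case cost per variable of compiling a circuit is $\Theta(4^k/k)$ for treewidth, for every target between d-SDNNFs and DNNFs. For pathwidth it is $3^kk^{\Theta(\log k)}$, for every target between uOBDDs and DNNFs. For OBDDs, the worst-case width at pathwidth $k$ is $2^{\Theta(2^k)}$.

Several questions remain. The constants in the exponent $\Theta(\log k)$ are far apart in our two bounds, and we do not know the right one. Our hard circuits for pathwidth use random functions and exponentially many gates, so it would be interesting to find explicit and smaller examples. Finally, Lemma 3.4 only uses acyclicity, whereas the bases 3 and 4 depend on the gates. We do not know the optimal costs when parity gates or other symmetric gates are allowed.
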